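# Inertial algorithms with implicit Hessian-driven damping under relative perturbations: the complexity of strongly quasiconvex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a $\gamma$-strongly quasiconvex function with $L$-Lipschitz gradient when every gradient carries an error of relative size $\delta<1$. Let $Q=L/\gamma$. The known analysis of the inertial algorithm with implicit Hessian-driven damping requires of order $Q^2$ iterations, even with exact gradients. We first show that $\mathcal O(Q+\delta^4Q^2)$ iterations suffice, up to a logarithmic factor. We then prove that no method can remove the quadratic term: every deterministic or randomized method needs $\Omega(\delta^{14}Q^2/\ln^{13}Q)$ perturbed gradients to halve the distance to the minimizer. Thus any fixed relative error, however small, raises the complexity from $\mathcal O(Q)$ to $Q^2$ up to logarithms, and the inertial algorithm is then optimal up to logarithms.

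## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be a $\gamma$-strongly quasiconvex function whose gradient is $L$-Lipschitz continuous, and put $Q:=L/\gamma$. We are concerned with the problem
$$\min_{x\in\mathbb R^n}f(x).\tag{1}$$

Strongly quasiconvex functions go back to Polyak [16]. Lara, Marcavillaca and Vuong [12] proved linear convergence of the gradient and Heavy Ball methods for (1), with the factor $1-1/(4Q^2)$ for the former. Hadjisavvas et al. [7] treated methods with an explicit Hessian correction. Building on Alecsa, László and Pinţa [1], Gao, Sun and He [5] considered the perturbed system with implicit Hessian-driven damping
$$\ddot x(t)+\alpha\dot x(t)+\nabla f\big(x(t)+\beta\dot x(t)\big)=\epsilon(t).$$
After renaming the parameters, its explicit discretization is
$$\begin{cases}z_k=x_k+\beta(x_k-x_{k-1}),\\ x_{k+1}=x_k+\alpha(x_k-x_{k-1})-s\nabla f(z_k)+s\epsilon_k.\end{cases}\tag{IAA-Per}$$
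For $\epsilon_k=0$ they obtained a factor $1-\rho$ with $\rho\le 1/(4Q^2)$. For polynomially decaying $\epsilon_k$ they obtained polynomial rates.

The order $Q^2$ looks like a loss in the analysis. It enters through the Polyak–Łojasiewicz constant, which is of order $\gamma^2/L$ [10]. Moreover, $f$ is strongly quasar-convex with parameters $(1/(2Q),L)$, so the line-search method of Hinder, Sidford and Sohoni [9] needs only of order $Q$ exact evaluations, up to logarithms.

On the other hand, arguments based on the Polyak–Łojasiewicz inequality survive the relative perturbations of Polyak [17],
$$\|\epsilon_k\|\le\delta\|\nabla f(z_k)\|,\qquad 0\le\delta<1,\tag{2}$$
which model rounding, compression and inexact inner solvers. This suggests a question. *Is $Q^2$ an artifact of the proof, or is it the price of tolerating perturbations?*

For strongly convex functions there is no such price, since the gradient method keeps the order $Q$ for each fixed $\delta<1$ [17]. The literature on that case concerns the range between $\sqrt Q$ and $Q$; see Gannot [4] and Vasin et al. [19] for upper bounds, and Vasin and Gasnikov [18] for lower bounds. With exact gradients, the gradient method is known to be optimal under the Polyak–Łojasiewicz inequality [21], and under the restricted secant inequality with an error bound [6]. These exact-gradient results cannot give the order $Q^2$ for (1), because order $Q$ is attainable there. To our knowledge, no lower bound of order larger than $Q$ is known for (1) under (2).

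Our contributions are the following.

(i) If $s=1/L$, $0\le\beta\le\alpha$ and $2\alpha+\delta<1$, then (IAA-Per) converges linearly under (2), with $1/\rho=\mathcal O(Q+\delta^4Q^2)$. In particular, the order $Q^2$ of [5] improves to $Q$, and the improvement persists for errors up to $\delta=Q^{-1/4}$ (Theorem 3.1).

(ii) We construct $C^\infty$ strongly quasiconvex functions whose gradients, up to a small relative error, reveal only boundedly many new coordinates at a time, along a chain of nearly $Q^2$ coordinates (Theorem 4.1).

(iii) For every fixed $\delta\in(0,1)$, any method needs $\Omega(Q^2/\ln^{13}Q)$ perturbed gradients. This holds for randomized methods, and for deterministic methods that also receive exact function values (Theorem 5.1).

Section 2 collects basic facts. Section 3 analyzes (IAA-Per). Section 4 constructs the worst-case function, and Section 5 derives the lower bound.

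## 2 Preliminaries

If $\nabla f$ is $L$-Lipschitz continuous, then [15, Lemma 1.2.3]
$$|f(y)-f(x)-\langle\nabla f(x),y-x\rangle|\le\frac L2\|y-x\|^2.\tag{3}$$
Consequently $\|\nabla f(x)\|^2\le2L(f(x)-\inf f)$.

The function $f$ is $\gamma$-strongly quasiconvex, with $\gamma>0$, if for all $x,y$ and $\lambda\in[0,1]$,
$$f(\lambda y+(1-\lambda)x)\le\max\{f(x),f(y)\}-\lambda(1-\lambda)\frac\gamma2\|x-y\|^2.$$
A continuous function with this property has a unique minimizer [11, Corollary 3], denoted by $x^*$.

**Lemma 2.1** ([20]). If $f$ is differentiable and $\gamma$-strongly quasiconvex, then $f(x)\le f(y)$ implies $\langle\nabla f(y),y-x\rangle\ge\frac\gamma2\|y-x\|^2$.

Taking $x=x^*$ shows that $\gamma\le2L$. The next inequality is the smooth case of an observation of Nesterov [14].

**Lemma 2.2.** If, in addition, $\nabla f$ is $L$-Lipschitz continuous, then for all $z$,
$$\langle\nabla f(z),z-x^*\rangle\ge\|\nabla f(z)\|\sqrt{2(f(z)-f(x^*))/L}.$$

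*Proof.* We may assume $\nabla f(z)\ne0$. Let $h$ have the direction of $\nabla f(z)$ and the length $\sqrt{2(f(z)-f(x^*))/L}$. By (3), $f(x^*+h)\le f(z)$. Lemma 2.1 gives $\langle\nabla f(z),z-x^*-h\rangle\ge0$. ∎

Throughout, $c$ and $C$ denote positive absolute constants, which may change from line to line.

## 3 The inertial accelerated algorithm with relative perturbations

By Lemma 2.2, the negative gradient is well aligned with the direction of the minimizer as long as the function value is large. A relative perturbation can spoil this only at low function values. We exploit this by taking the minimum of two energy sequences.

**Theorem 3.1.** Let $f$ be $\gamma$-strongly quasiconvex with $L$-Lipschitz gradient. Let $\{x_k\}$ be generated by (IAA-Per) with $s=1/L$ and perturbations satisfying (2). Suppose that $0\le\beta\le\alpha$ and $\sigma:=1-\delta-2\alpha>0$. Put
$$A:=1+\frac{640\,\delta^4Q}{\sigma},\qquad\rho:=\frac{\sigma}{600\,QA}.$$
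Then, for all $k\ge1$,
$$\|x_k-x^*\|^2+\|x_k-x_{k-1}\|^2\le\frac{1200A}{\sigma}(1-\rho)^{k-1}\big(\|x_1-x^*\|^2+\|x_1-x_0\|^2\big).$$
The same bound holds for $\frac2L(f(x_k)-f(x^*))$.

*Proof.* After dividing $f$ and $\epsilon_k$ by $L$ and translating, we may assume $L=s=1$, $\gamma=1/Q\le2$, $x^*=0$ and $f(0)=0$. Note that $\alpha<\frac12$. Write
$$v_k:=x_k-x_{k-1},\qquad g_k:=\nabla f(z_k),\qquad D_k:=\|g_k\|^2+\|v_k\|^2.$$

*Step 1: the mechanical energy.* Put $h:=(\alpha-\beta)v_k+\epsilon_k$, $p:=\|g_k-\beta v_k\|$ and $b:=\|v_k\|$. Since $x_{k+1}=z_k-g_k+h$, two applications of (3) at $z_k$ give
$$f(x_{k+1})\le f(z_k)-\tfrac12\|g_k\|^2+\tfrac12\|h\|^2,\qquad f(z_k)\le f(x_k)+\beta\langle g_k,v_k\rangle+\tfrac12\beta^2b^2.$$
Hence $2(f(x_{k+1})-f(x_k))\le-p^2+\|h\|^2+2\beta^2b^2$.

Let $\alpha':=\alpha-(1-\delta)\beta\in[0,\alpha]$. By (2), $\|h\|\le e:=\delta p+\alpha'b$. Thus $\|v_{k+1}\|\le S:=p+e$, and
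$$(1+\delta)(p^2-e^2)=(1-\delta)S^2-2\alpha'Sb\ge(1-\delta-\alpha')S^2-\alpha'b^2.$$
From $(1+\delta)\beta\le2\alpha<1-\delta$ we get $(1+\delta)\beta^2\le\alpha-\alpha'$. With $\nu:=2\alpha-\alpha'+\frac\sigma2\in[\frac\sigma2,1]$, it follows that
$$2(1+\delta)\big(f(x_{k+1})-f(x_k)\big)\le-\big(\nu+\tfrac\sigma2\big)S^2+\big(\nu-\tfrac\sigma2\big)b^2.$$
Define $E_k:=2(1+\delta)f(x_k)+\nu\|v_k\|^2$. Since $\|g_k\|\le S+\frac b2$, we have $D_k\le\frac94(S^2+b^2)$. Therefore
$$E_{k+1}-E_k\le-\frac\sigma2(S^2+b^2)\le-\frac\sigma5D_k.\tag{4}$$

*Step 2: the distance.* Let $w_k:=x_k+\frac{\alpha}{1-\alpha}v_k$. Then $w_{k+1}=w_k-\frac{g_k-\epsilon_k}{1-\alpha}$, and both $x_k$ and $z_k$ lie within $\|v_k\|$ of $w_k$. Using $\|g_k-\epsilon_k\|\le2\|g_k\|$, we obtain
$$\frac{1-\alpha}2\big(\|w_{k+1}\|^2-\|w_k\|^2\big)\le-\langle g_k,z_k\rangle+\delta\|g_k\|\|z_k\|+5D_k.$$
By (4), the sequence $W_k:=\frac{1-\alpha}2\|w_k\|^2+\frac{35}\sigma E_k$ satisfies
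$$W_{k+1}-W_k\le-\langle g_k,z_k\rangle+\delta\|g_k\|\|z_k\|-2D_k.\tag{5}$$
Since $\frac\sigma2\|v_k\|^2\le E_k\le2\|x_k\|^2+\|v_k\|^2$, for $\xi\in\{x_k,z_k\}$ we have
$$\tfrac18\big(\|\xi\|^2+\|v_k\|^2\big)\le W_k\le\tfrac{150}\sigma\big(\|\xi\|^2+\|v_k\|^2\big).\tag{6}$$

*Step 3: two estimates of the perturbation term.* Let $\lambda:=\sigma\gamma/600$ and $V_k:=W_k+\frac{5\delta^2Q}{\sigma}E_k$. We always have
$$\delta\|g_k\|\|z_k\|\le\tfrac\gamma4\|z_k\|^2+\delta^2Q\|g_k\|^2.$$
Together with Lemma 2.1 and (4)–(6), this yields
$$V_{k+1}\le V_k-\lambda W_k.\tag{7}$$

Next, (3) and $\|g_k\|^2\le2f(z_k)$ give $f(x_k)\le2f(z_k)+\frac14\|v_k\|^2$. So $E_k\le8f(z_k)+2\|v_k\|^2$. Suppose that $E_k>128\delta^2W_k$. Then $E_k\ge16\delta^2\|z_k\|^2$ by (6), whence
$$\delta\|z_k\|\le\tfrac12\sqrt{2f(z_k)}+\|v_k\|.$$
Lemma 2.2 now gives $\delta\|g_k\|\|z_k\|\le\frac12\langle g_k,z_k\rangle+D_k$. By (5), (6) and Lemma 2.1,
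$$E_k>128\delta^2W_k\quad\Longrightarrow\quad W_{k+1}\le(1-\lambda)W_k.\tag{8}$$

*Step 4: conclusion.* Let $\mathcal E_k:=\min\{V_k,AW_k\}$.

- If $V_k\le AW_k$, then (7) gives $\mathcal E_{k+1}\le V_{k+1}\le(1-\lambda/A)\mathcal E_k$.
- Otherwise $E_k>128\delta^2W_k$, and (8) gives $\mathcal E_{k+1}\le AW_{k+1}\le(1-\lambda)\mathcal E_k$.

Since $\rho=\lambda/A$, we obtain $W_k\le\mathcal E_k\le A(1-\rho)^{k-1}W_1$. The assertions follow from (6) and (3). ∎

**Remark 3.1.**

(i) The parameters in [5, Theorems 4.1 and 4.2] satisfy $0<\beta<\alpha<\frac12$, so they are covered whenever $\delta<1-2\alpha$. Theorem 3.1 also includes the gradient method, the Heavy Ball case $\beta=0$ and the Nesterov case $\beta=\alpha$.

(ii) For $\sigma$ bounded away from zero, $1/\rho$ is of order $Q+\delta^4Q^2$. Estimate (7) alone would give $Q+\delta^2Q^2$. The gain comes from the alignment in Lemma 2.2, which improves with the function value. For exact gradients, rates under a fixed alignment constant were studied by Hermant [8].

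## 4 The worst-case function

Fix $\theta\in(0,\frac1{40}]$ and a positive integer $J$, and set
$$N:=4^J,\qquad\eta:=\frac{\theta}{\sqrt J},\qquad m:=\frac{256}{\eta^2},\qquad\mu:=\frac\eta{\sqrt N},\qquad K:=1600.$$
In this section we assume $m\le N$, which forces $\sqrt N\ge1024$.

We work in $\mathcal H:=\mathbb R^N\times\mathbb R^n$. Let $e_1,\dots,e_N$ be the standard basis of the first factor. Put $p_0:=0$ and $p_i:=e_1+\dots+e_i$. Let $\Pi_k$ be the orthogonal projection onto $\operatorname{span}\{e_{k+1},\dots,e_N\}$.

The sublevel set at height $-t$ will resemble the convex hull of the balls with centers $p_i$ and radii $\eta\sqrt{i+m-t}$, for $i\ge t$. Where the radius is $r$, its boundary may move as slowly as $\eta^2/r$, so the gradient may be of order $r/\eta^2$. A Lipschitz gradient therefore requires smoothing at a length that grows with $r$. To keep the sublevel sets convex, we smooth at each dyadic length separately and then take a maximum that selects a suitable length.

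For $-N\le t\le N+m$, define
$$i(t):=\min\{N,\max\{0,\lceil t\rceil\}\},\qquad\Delta_t:=\operatorname{conv}\{p_i:i(t)\le i\le N\}.$$
Let $r_t$ be the affine function on the simplex $\Delta_t$ with $r_t(p_i)=\eta\sqrt{i+m-t}$. For $t<-N$ put $i(t):=0$, $\Delta_t:=\Delta_{-N}$ and $r_t:=r_{-N}$. Then
$$0\le r_t\le\eta\sqrt{3N},\qquad r_t\ge16\ \text{ if }t\le N,\qquad r_t\ge\eta\sqrt{\min\{N,-t\}}\ \text{ if }t\le0.\tag{9}$$
Moreover, $r_t$ is $\theta$-Lipschitz. Indeed, for $i>i(t)$ its slope along $e_i$ lies between $0$ and $\eta/(2\sqrt{i-i(t)})$, and $\frac{\eta^2}4(1+\ln N)\le\theta^2$.

For $a\in[1,2]$ and $\ell\ge0$, let
$$\psi_{a,\ell}(x,t):=\min_{y\in\Delta_t}\Big\{\sqrt{\ell^2+\|x-y\|^2}-a\,r_t(y)\Big\},\qquad\psi_a:=\psi_{a,0}.$$
These functions are convex and $1$-Lipschitz in $x$, and $\psi_a\le\psi_{a,\ell}\le\psi_a+\ell$. Below, $\nabla$ refers to the variable $x$.

**Lemma 4.1.** Let $\ell$ be a positive integer and $\psi:=\psi_{a,\ell}$. Let $y$ attain the minimum in $\psi(x,t)$.

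(i) We have $\nabla\psi(x,t)=(x-y)/\sqrt{\ell^2+\|x-y\|^2}$, and $\nabla\psi(\cdot,t)$ is $1/\ell$-Lipschitz.

(ii) If $t-\ell^2\le\tau\le t$, then $0\le\psi(x,t)-\psi(x,\tau)\le2\ell$.

(iii) If $-N\le\tau\le t$, then $\psi(x,t)-\psi(x,\tau)\ge\sqrt{r_t(y)^2+\eta^2(t-\tau)}-r_t(y)$.

(iv) If $k\in\{0,\dots,N\}$, $t\le k$ and $\Pi_kx=0$, then $\|\Pi_k\nabla\psi(x,t)\|\le2\theta$.

*Proof.* (i) The convex function $\psi(\cdot,t)$ is touched from above at $x$ by $\sqrt{\ell^2+\|\cdot-y\|^2}-ar_t(y)$, whose Hessian is at most $I/\ell$. Hence it is differentiable and satisfies the upper quadratic bound with constant $1/\ell$. For convex functions this is equivalent to the Lipschitz property [15, Theorem 2.1.5].

(ii) We have $\Delta_t\subset\Delta_\tau$ and $r_\tau\ge r_t$ on $\Delta_t$, which gives the first inequality. Given $y'=\sum\lambda_ip_i\in\Delta_\tau$, put $y'':=\sum\lambda_ip_{\max\{i,i(t)\}}\in\Delta_t$. Since $i(t)-i(\tau)\le\ell^2$, we have $\|y''-y'\|\le\ell$. Also $r_t(y'')\ge r_\tau(y')-\eta\ell$. The second inequality follows.

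(iii) Using $y$ as a competitor at time $\tau$ gives $\psi(x,t)-\psi(x,\tau)\ge r_\tau(y)-r_t(y)$. Now apply Jensen's inequality to the convex function $u\mapsto\sqrt{u^2+\eta^2(t-\tau)}$.

(iv) Since $i(t)\le k$, the point $y-\Pi_ky$ belongs to $\Delta_t$. Optimality of $y$ in the direction $-\Pi_ky$ yields
$$\frac{\|\Pi_ky\|^2}{\sqrt{\ell^2+\|x-y\|^2}}\le a\theta\|\Pi_ky\|.$$
By (i), this is the claim. ∎

We now smooth and combine these functions. Fix once and for all a $C^\infty$ probability density $\phi$ with compact support in $(0,1)$. Let $\chi$ be a radial $C^\infty$ probability density on $\mathcal H$ supported in the ball of radius $\theta$. For $j=0,\dots,J$, put $\ell_j:=2^j$, $a_j:=2-j/J$ and
$$\Psi_j(x,t):=\iint\psi_{a_j,\ell_j}(x-z,\,t-\ell_j^2\xi)\,\chi(z)\phi(\xi)\,dz\,d\xi-5\ell_j.$$
Each $\Psi_j$ is $C^\infty$, convex in $x$ and nondecreasing in $t$. Lemma 4.1(i)–(ii) gives
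$$\psi_{a_j}-8\ell_j\le\Psi_j\le\psi_{a_j}-2\ell_j\tag{10}$$
and
$$\|\nabla\Psi_j\|\le1,\quad\|\nabla^2\Psi_j\|\le\frac1{\ell_j},\quad\partial_t\Psi_j\le\frac C{\ell_j},\quad\|\partial_t\nabla\Psi_j\|\le\frac C{\ell_j^2},\quad|\partial_t^2\Psi_j|\le\frac C{\ell_j^3}.\tag{11}$$
Here the time derivatives are placed on $\phi$, and we use $\int\phi'=\int\phi''=0$ together with the oscillation bound $2\ell_j$.

Consider the regularized maximum (see [3, Chapter I, §5])
$$M(u):=\int\max_{0\le j\le J}(u_j+\ell_j\xi_j)\prod_{j=0}^J\phi(\xi_j)\,d\xi.$$
It is convex and $C^\infty$, and $\partial_jM$ is the probability that the maximum is attained at $j$. Differentiating the density in this representation, we get
$$\partial_jM\ge0,\qquad\sum_j\partial_jM=1,\qquad\sum_j|\partial_i\partial_jM|\le C/\ell_i.\tag{12}$$
Call $j$ *active* at $u$ if $u_j+\ell_j\ge\max_iu_i$. Near $u$, the function $M$ depends only on the active variables.

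Finally, define
$$G:=M(\Psi_0,\dots,\Psi_J)+8,\qquad q(x,t):=\frac\mu2\big(\|x-p_N\|^2-N+t\big),\qquad F:=G+q.$$
Then $F(\cdot,t)$ is $\mu$-strongly convex. By (10)–(12),
$$\psi_2\le G\le\psi_1+8,\qquad\frac\mu2\le\partial_tF\le C.\tag{13}$$
We have $F(x,N+m)>0$, and $F(x,t)\to-\infty$ as $t\to-\infty$. Hence $F(x,t)=0$ has a unique solution $t(x)<N+m$, which is a $C^\infty$ function of $x$. We set
$$\bar f(x):=-t(x),\qquad\text{so that}\qquad\nabla\bar f(x)=\frac{\nabla F}{\partial_tF}\big(x,t(x)\big).$$

The next lemma shows that the maximum selects suitable smoothing lengths.

**Lemma 4.2.** Let $x\in\mathcal H$ and $t=t(x)$. Let $y$ attain the minimum in $\psi_2(x,t)$, and put $d:=\|x-y\|$, $r:=r_t(y)$ and $R:=r+30J$. Then:

(i) $(1-\eta)d\le2r-q(y,t)$, and $d\le5r$ if $t>-N$;

(ii) every index $j$ that is active at $(\Psi_i(x,t))_i$ satisfies $R/(60J)\le\ell_j\le R$;

(iii) $\partial_tF(x,t)\ge\eta^2/(4R)$.

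*Proof.* (i) By (13), $d-2r+q(x,t)\le0$. Since $\|y-p_N\|\le\sqrt N$, convexity gives $q(x,t)\ge q(y,t)-\eta d$. This proves the first inequality.

For the second it suffices to show $-q(y,t)\le2r$. This is clear if $t\ge N$. Let $-N<t<N$, put $i_0:=i(t)\ge t$ and write $y=\sum\lambda_ip_i$. Then
$$\|y-p_{i_0}\|\le\sum\lambda_i\sqrt{i-i_0}\le\frac r\eta,\qquad i_0-t\le\Big(\frac r\eta\Big)^2\le\sqrt{3N}\,\frac r\eta.$$
Hence $\|y-p_N\|^2\ge N-i_0-2\sqrt N\,r/\eta$, and
$$-q(y,t)\le\frac\mu2\big(\sqrt3+2\big)\sqrt N\,\frac r\eta\le2r.$$

(ii) Let $j$ be active. By (10), at the point $(x,t)$ we have
$$\psi_{a_j}-\ell_j\ge\psi_{a_i}-8\ell_i\qquad\text{for all }i.\tag{14}$$
Since $\psi_{a_j}\le\psi_2+r$, the choice $i=0$ gives $\ell_j\le r+8\le R$.

Suppose that $j<J$. Let $y'$ attain the minimum in $\psi_{a_{j+1}}(x,t)$, and put $r':=r_t(y')$. Then $\psi_{a_j}\le\psi_{a_{j+1}}-r'/J$. So (14) with $i=j+1$ gives $r'\le15J\ell_j$.

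We claim that $r'\ge r/2$. For $t\le-N$ this follows from (9). If $t>-N$ and $r'<r$, minimality of $y'$ forces $\|x-y'\|\le d$. Then $r'\ge r-2\theta d\ge r/2$ by (i).

Thus $\ell_j\ge r/(30J)$. This also holds for $j=J$, because $\ell_J=\sqrt N\ge r$. Averaging with $\ell_j\ge1$ gives $\ell_j\ge R/(60J)$.

(iii) If $t-R^2\le-N$, then (9) gives $N\le R^2+r^2/\eta^2\le2R^2/\eta^2$. Hence $\partial_tF\ge\mu/2\ge\eta^2/(4R)$.

Now let $t-R^2>-N$ and let $j$ be active. Take $x'$ with $\|x'-x\|\le\theta$ and $\tau\in(t-\ell_j^2,t)$. By (ii), $\tau>-N$. Let $y'$ attain the minimum in $\psi_{a_j,\ell_j}(x',\tau)$. Comparison with $y\in\Delta_\tau$ gives
$$\|x'-y'\|\le\|x'-y\|+\ell_j+2\theta\|y-y'\|.$$
Therefore $(1-2\theta)\|y-y'\|\le2(5r+\theta)+R\le11R$, so $\|y-y'\|\le12R$. It follows that
$$r_\tau(y')\le r_\tau(y)+12\theta R\le r+\eta\ell_j+12\theta R\le2R.$$
By Lemma 4.1(iii), the nondecreasing function $\tau\mapsto\psi_{a_j,\ell_j}(x',\tau)$ has derivative at least $\eta^2/(4R)$ almost everywhere on $(t-\ell_j^2,t)$. It thus remains nondecreasing there after subtracting $\eta^2\tau/(4R)$. Hence $\partial_t\Psi_j(x,t)\ge\eta^2/(4R)$ for every active $j$, and (12) completes the proof. ∎

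**Theorem 4.1.** The function $\bar f$ is $C^\infty$ and invariant under orthogonal transformations of the second factor of $\mathcal H$. It has the following properties.

(i) It is $\bar\gamma$-strongly quasiconvex with $\bar L$-Lipschitz gradient, where $\bar L/\bar\gamma\le C\theta^{-7}J^{13/2}\sqrt N$.

(ii) Let $\bar x^*$ be its minimizer. If $k$ is an integer with $0\le k\le N/4$ and $\Pi_kx=0$, then
$$\|\Pi_{k+K}\nabla\bar f(x)\|\le20\theta\|\nabla\bar f(x)\|\qquad\text{and}\qquad\|x-\bar x^*\|\ge\tfrac45\|\bar x^*\|>0.$$

*Proof.* The invariance is inherited from $\psi_{a,\ell}$, $\chi$ and $q$.

(i) Let $x_\lambda:=\lambda x'+(1-\lambda)x$ and $t:=\min\{t(x),t(x')\}$. Then $F(x,t)\le0$ and $F(x',t)\le0$, so
$$F(x_\lambda,t)\le-\lambda(1-\lambda)\frac\mu2\|x-x'\|^2.$$
Since $\partial_tF\le C$, we get $t(x_\lambda)\ge t+\lambda(1-\lambda)\frac\mu{2C}\|x-x'\|^2$. Thus we may take $\bar\gamma=\mu/C$.

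Next fix $x$ and use the notation of Lemma 4.2. Put $\ell:=R/(60J)$ and $\Lambda:=240J/\eta^2$. The sum of $1/\ell_j$ over the active indices is at most $2/\ell$. By (11), (12) and Lemma 4.2, at $(x,t(x))$ we have
$$\|\nabla^2G\|\le\frac C\ell,\qquad\|\partial_t\nabla G\|\le\frac C{\ell^2},\qquad|\partial_t^2G|\le\frac C{\ell^3},\qquad\partial_tF\ge\max\Big\{\frac1{\Lambda\ell},\frac\mu2\Big\}.$$
Write $g:=\nabla\bar f(x)$. Differentiating $F(x,-\bar f(x))=0$ twice gives
$$\partial_tF\;\nabla^2\bar f=\nabla^2G+\mu I-(\partial_t\nabla G)g^\top-g(\partial_t\nabla G)^\top+(\partial_t^2G)\,gg^\top.$$

- If $t\le-N$, the last three terms vanish, because $G$ does not depend on $t$ there.
- If $t>-N$, then $\|x-p_N\|\le5r+\sqrt N\le2\sqrt N$. So $\|\nabla F\|\le2$ and $\|g\|\le2\Lambda\ell$.

In both cases $\|\nabla^2\bar f(x)\|\le\bar L:=C\Lambda^3$. Since $\Lambda^3/\mu=240^3\theta^{-7}J^{13/2}\sqrt N$, (i) follows.

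(ii) Put $k':=k+K\le N$. Every $y\in\Delta_{k'}$ satisfies
$$\|x-y\|\ge\|\Pi_ky\|=\|y-p_k\|\ge40,\qquad r_{k'}(y)\le16+\theta\|y-p_{k'}\|\le16+\theta\|y-p_k\|.$$
Hence $\psi_2(x,k')\ge40(1-2\theta)-32>0$. Also $q(x,k')\ge0$, since $\|x-p_N\|^2\ge N-k$. By (13), $t:=t(x)<k'$.

Lemma 4.1(iv) and (i) now give $\|\Pi_{k'}\nabla\Psi_j(x,t)\|\le3\theta$ for all $j$. Since $\|\Pi_{k'}\nabla q(x,t)\|\le\mu\sqrt N\le\theta$, we obtain
$$\|\Pi_{k'}\nabla F(x,t)\|\le4\theta.\tag{15}$$

Take $y$, $d$ and $r$ as in Lemma 4.2. As $t\le N$, we have $r\ge16$. Moreover $q(y,t)\le0$, because this holds at the vertices of $\Delta_t$. By (13),
$$F(y,t)\le-r+8+q(y,t)\le-\tfrac14\big(2r-q(y,t)\big)<0.$$
In particular $d>0$. Convexity and Lemma 4.2(i) give
$$\|\nabla F(x,t)\|\,d\ge-F(y,t)\ge\tfrac14(1-\eta)d.$$
So $\|\nabla F(x,t)\|\ge\frac15$. Together with (15), this proves the first inequality.

Finally, $F(p_N,N)\le-16+8<0$, so $t(\bar x^*)\ge t(p_N)>N$. Applying Lemma 4.2(i) at $\bar x^*$, where $y=p_N$ and $r\le16$, gives $\|\bar x^*-p_N\|\le33$. Therefore
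$$0<\|\bar x^*\|\le\sqrt N+33,\qquad\|x-\bar x^*\|\ge\sqrt{3N/4}-33.$$
The second inequality follows from $\sqrt N\ge1024$. ∎

## 5 The lower complexity bound

A *$\delta$-oracle* for $f$ is a Borel map $g:\mathbb R^n\to\mathbb R^n$ such that
$$\|g(x)-\nabla f(x)\|\le\delta\|\nabla f(x)\|\qquad\text{for all }x.$$
A *method with $T$ calls* generates points $z_0,\dots,z_T$ and outputs $z_T$. Each $z_i$ is a measurable function of $g(z_0),\dots,g(z_{i-1})$ and of a random seed. The method may know $L$, $\gamma$ and $\delta$. We take the origin as the starting point, so the initial distance is $\|x^*\|$.

The passage from Theorem 4.1 to a lower bound adapts the rotation arguments of Nemirovski and Yudin [13] and Carmon et al. [2].

**Theorem 5.1.** There are absolute constants $c_1,C_1>0$ with the following property. Let $\delta\in(0,1)$, let $Q=L/\gamma\ge C_1\delta^{-9}$, and let
$$T\le c_1\frac{\delta^{14}Q^2}{\ln^{13}Q}.$$

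(i) Suppose that $n\ge C_1Q^8$. For every method with $T$ calls, there are a $\gamma$-strongly quasiconvex $f\in C^\infty(\mathbb R^n)$ with $L$-Lipschitz gradient and a $\delta$-oracle for $f$ such that, with probability at least $9/10$,
$$\|z_T-x^*\|>\tfrac12\|x^*\|.$$

(ii) For deterministic methods the same conclusion holds whenever $n\ge2Q^2$, even if each call also returns the exact value $f(z_i)$.

*Proof.* *Step 1: parameters.* Take $\theta:=\delta/40$. By Theorem 4.1(i), $\bar L/\bar\gamma\le C_0\delta^{-7}J^{13/2}2^J$ for an absolute constant $C_0\ge1$. Let $J$ be the largest integer for which this bound is at most $Q$. Then
$$c\,\frac{\delta^{14}Q^2}{\ln^{13}Q}\le N\le\delta^{14}Q^2.$$
Maximality also gives $C_0(J+1)^{13/2}2^{J+1}>C_1\delta^{-2}$, and hence $4^J/J\ge cC_1\delta^{-2}$. So the standing assumption $m\le N$ holds if $C_1$ is large. If $c_1$ is small, then $TK\le N/4$.

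After multiplying $\bar f$ by $L/\bar L$, we may assume that it is $\gamma$-strongly quasiconvex with $L$-Lipschitz gradient. This does not affect Theorem 4.1(ii).

*Step 2: the function.* Let $U\in\mathbb R^{n\times N}$ have orthonormal columns $u_1,\dots,u_N$. Define
$$\iota(x):=(U^\top x,\;x-UU^\top x),\qquad f_U:=\bar f\circ\iota.$$
Since $\iota$ is a linear isometry, $f_U$ has the constants $\gamma$ and $L$. By invariance, $\bar x^*\in\mathbb R^N\times\{0\}$, so the minimizer $x^*$ of $f_U$ satisfies $\iota(x^*)=\bar x^*$.

Write $(\bar a,\bar b):=\nabla\bar f(\iota(x))$. By invariance again, $\bar b$ is a multiple of $x-UU^\top x$. Therefore
$$\nabla f_U(x)=U\bar a+\bar b,\qquad\|\nabla f_U(x)\|=\|\nabla\bar f(\iota(x))\|.$$

*Step 3: the oracle.* Put
$$\omega:=\frac{\delta}{50Q\sqrt N},\qquad k(x):=\max\{j:|\langle u_j,x\rangle|>\omega\|x\|\},$$
where $\max\emptyset:=0$. Let $P_k$ be the projection of $\mathbb R^N$ onto the first $k$ coordinates. If $k(x)>N/4$, set $g_U(x):=\nabla f_U(x)$. If $k=k(x)\le N/4$, set
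$$\hat x:=(P_kU^\top x,\;x-UP_kU^\top x),\qquad(a,b):=\nabla\bar f(\hat x),\qquad g_U(x):=UP_{k+K}a+b.$$
Given $k$, this answer involves only $u_1,\dots,u_{k+K}$.

We check that $g_U$ is a $\delta$-oracle. In the second case $\Pi_k\hat x=0$, $\|\hat x\|=\|x\|$ and $\|\hat x-\iota(x)\|\le\sqrt{2N}\,\omega\|x\|$. Theorem 4.1(ii) gives $\|x\|\le\frac94\|\hat x-\bar x^*\|$. By Lemma 2.1, $\Gamma:=\|\nabla\bar f(\hat x)\|\ge\frac\gamma5\|x\|$. Hence
$$\|\nabla\bar f(\hat x)-\nabla\bar f(\iota(x))\|\le L\sqrt{2N}\,\omega\|x\|\le\frac{\sqrt2}{10}\delta\Gamma.$$
In particular $\|\nabla f_U(x)\|\ge0.85\,\Gamma$. Using Theorem 4.1(ii) once more,
$$\|g_U(x)-\nabla f_U(x)\|\le\|a-P_{k+K}a\|+\|a-\bar a\|+\|b-\bar b\|\le\Big(\frac\delta2+\frac\delta5\Big)\Gamma\le\delta\|\nabla f_U(x)\|.$$
The same estimates show that
$$k(x)\le N/4\quad\Longrightarrow\quad\|x-x^*\|\ge\Big(1-\tfrac94\sqrt{2N}\,\omega\Big)\|\hat x-\bar x^*\|>\tfrac12\|x^*\|.\tag{16}$$

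*Step 4: randomized methods.* Choose $U$ uniformly at random. Consider an auxiliary run in which the answer to $z_i$ is computed with the maximum defining $k(z_i)$ restricted to $j\le iK$. By induction, the point $z_i$ of this run depends only on the seed and on $u_1,\dots,u_{iK}$.

Conditionally on these, each $u_j$ with $j>iK$ is uniform on the unit sphere of a subspace of dimension at least $n-N$. By Markov's inequality,
$$\mathbb P\big(|\langle u_j,z_i\rangle|>\omega\|z_i\|\big)\le\frac1{\omega^2(n-N)}.$$
There are at most $N^2$ such pairs $(i,j)$, and $n-N\ge10N^2/\omega^2$ if $C_1$ is large. So with probability at least $9/10$ none of these events occurs. In that case the auxiliary run coincides with the true run, and $k(z_T)\le TK\le N/4$. By (16) and Fubini's theorem, some fixed $U$ satisfies (i).

*Step 5: deterministic methods.* We choose $U$ during the run. When $z_i$ is queried, choose $u_{iK+1},\dots,u_{(i+1)K}$ orthogonal to the earlier columns and to $z_0,\dots,z_i$. At the end, choose the remaining columns orthogonal to $z_0,\dots,z_T$. This is possible because $n\ge N+T+1$.

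Then $\langle u_j,z_i\rangle=0$ for $j>iK$. Hence $g_U(z_i)$ and $f_U(z_i)$ are determined by the columns already chosen, and all answers agree with the final $U$. Since $k(z_T)\le N/4$, (16) proves (ii). ∎

Let $T(Q,\delta)$ be the least number of calls with which, in every dimension, some method halves the initial distance with probability at least $1/2$, for every admissible $f$ and every $\delta$-oracle. Theorem 5.1 and Theorem 3.1 with $x_0=x_1=0$ give the following.

**Corollary 5.1.** For each $\delta\in(0,1)$ there are $c_\delta,C_\delta>0$ such that, for all large $Q$,
$$c_\delta\frac{Q^2}{\ln^{13}Q}\le T(Q,\delta)\le C_\delta\,Q^2\ln Q.$$
In contrast, $T(Q,\delta)\le CQ$ whenever $\delta\le\min\{\frac12,Q^{-1/4}\}$. Both upper bounds are attained by (IAA-Per).

**Remark 5.1.**

(i) Fix $\delta>0$. Suppose that a method guarantees $\|z_T-x^*\|^2\le B(1-\rho)^T\|x^*\|^2$ in every dimension, with $B$ polynomial in $Q$. Then $\rho\le C_\delta Q^{-2}\ln^{14}Q$. Thus the order of the rate in [5, Theorem 4.1] is, up to logarithms, the best that any method can guarantee under a fixed relative error.

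(ii) The lower bound remains $Q^{2-o(1)}$ when $\delta=Q^{-o(1)}$. For strongly convex functions, of order $Q$ calls suffice under the same perturbations [17]. Relative errors therefore separate the two classes by a factor of almost $Q$.

## 6 Conclusions

We have determined, up to logarithms, how many gradients with a fixed relative error are needed to halve the distance to the minimizer of a smooth strongly quasiconvex function. The answer is $(L/\gamma)^2$, and the inertial algorithm with implicit Hessian-driven damping attains it. The same algorithm needs only of order $L/\gamma$ iterations when the relative error is at most $(\gamma/L)^{1/4}$.

Some questions remain. The powers $\delta^4$ and $\delta^{14}$ in the two bounds do not match, so the complexity for $\delta=Q^{-a}$ with fixed $a>0$ is not determined here. The logarithmic factors have not been optimized. The lower bound also uses high dimension and worst-case errors, and it does not address fixed dimension or unbiased random errors.
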